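\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathptmx}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\def\<{\leqslant}
\def\>{\geqslant}
\def\d{\partial}
\def\x{\times}
\def\mZ{\mathbb{Z}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\mT{\mathbb{T}}
\def\mP{\mathbb{P}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\eps{\epsilon}
\def\bra{\langle}
\def\ket{\rangle}

\begin{document}
\title{\bf\Large Entropy Backflow at Every Damping and Recovery of the State Distribution from a Single Position Snapshot in Langevin Systems with Corrugated Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The $\chi^2$-divergence of a dissipative stochastic Hamiltonian system from equilibrium splits into position and momentum components. We ask whether the position component can vanish out of equilibrium, and whether strong damping makes it monotonic after a start with Maxwellian momenta. The mass, damping and diffusion matrices are constant, and the potential has bounded derivatives of order two and higher. We introduce an explicit class of real analytic ``corrugated'' potentials, which contains arbitrarily small lacunary and Gaussian random perturbations of a harmonic well. For these, the position distribution at one positive time, restricted to any nonempty open set, determines the entire position-momentum distribution at that time. The same holds for a Baire generic smooth potential if the initial distributions have finite first moments. For confining potentials of either kind, and any damping, the position component cannot vanish at a positive time before equilibrium, yet it can rebound by an arbitrarily large factor after a Maxwellian start. On a torus, up to a scale factor, it can approximate any continuous nonnegative function on any compact interval of positive times.

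\vspace{2mm}
\noindent\textbf{MSC codes:} 35Q84, 82C31, 60H10, 35R30, 93B07, 94A17.

\vspace{2mm}
\noindent\textbf{Keywords:} stochastic Hamiltonian system; $\chi^2$-divergence; position marginal; observability; entropy backflow; Girsanov transformation; lacunary series.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A mechanical system in a heat bath exchanges energy with it through the momenta, while the quantities of interest usually depend on the positions. This is so in molecular simulation, and also in sampling and optimisation, where the momenta are auxiliary variables. Such algorithms are commonly started with momenta drawn from the Maxwell distribution, and are judged by the distance of the position distribution from the Boltzmann distribution. The position alone is not a Markov process, so this distance need not decrease in time.

Vladimirov \cite{V_2026} decomposes the $\chi^2$-divergence from equilibrium as $K=K_1+K_2$, where $K_1$ is the divergence of the position marginal and $K_2$ accounts for the momentum conditioned on the position. The Kullback-Leibler case is treated in \cite{V_2023}. Under regularity assumptions, he shows that $\dot K$ vanishes exactly at the zeros of $K_2$, and that these are isolated until equilibrium is reached. Near such a zero, entropy flows from $K_2$ to $K_1$ and back, which he calls a waterbed effect. This suggests two questions about the other component. Can $K_1$ vanish while $K$ does not, so that the deviation from equilibrium is completely hidden in the momenta? And after a Maxwellian start, where $K_2(0)=0$, what restricts the later backflow of entropy into $K_1$?

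For linear systems the answers are simple. The position component can vanish at any prescribed time. After a Maxwellian start, it is monotonic for a free particle on a torus and for an overdamped oscillator. Oscillatory exchange of relative entropy between position and momentum is known for the underdamped oscillator \cite{GPV_2008}, and revivals of distinguishability are used to measure memory in open systems \cite{BLP_2009}. One might therefore expect that hidden deviations always exist and that enough damping removes the backflow.

We show that both expectations fail for typical potentials. Throughout, the mass, damping and diffusion matrices are constant, and the derivatives of the potential of order two and higher are bounded. The main step is a uniqueness theorem for a class of real analytic potentials which we call corrugated. An example on the line is
\begin{equation}
\label{example}
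 V(q)=\frac12 q^2+\eps\sum_{j\>1}2^{-6j}\re^{-2^j}\cos(2^jq),\qquad \eps\ne0,
\end{equation}
which is strongly convex for small $\eps$. For a known corrugated potential, in any dimension, the position distribution at a \emph{single} time $t>0$ on an arbitrarily small open set determines the joint position-momentum distribution at that time (Theorem~\ref{th:snap}). Thus a function of $n$ variables determines a function of $2n$ variables, without any assumption on the initial distribution. For initial distributions with finite first moments, this property is generic among smooth potentials (Theorem~\ref{th:generic}).

By duality, for confining potentials with this property, small local perturbations of the initial position distribution can imitate any evolution with finite $\chi^2$-divergence, up to scale and after an arbitrarily short delay (Theorem~\ref{th:shadow}). Hence $K_1$ can rebound by any factor, whatever the damping (Theorem~\ref{th:rebound}). On a torus, its graph over a compact interval of positive times can have approximately any shape (Theorem~\ref{th:profile}). This recalls the theorem on arbitrary convergence curves for the GMRES method \cite{GPS_1996}, except that here even monotonicity is lost.

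Recovery of a state from marginals is the subject of phase-space tomography \cite{LR_1996,VR_1989} and ensemble observability \cite{ZWEA_2016}, which use a family of projections or observation times. The generic observability theorems for finite-dimensional systems \cite{A_1981,T_1981} also use several times. We have found no result in the literature on recovery from one position marginal for Langevin dynamics. Our argument borrows several ideas. Encoding many experiments in one measurement by means of a specially structured function appears in \cite{HLO_2012} for the wave equation. The response of a spatial density to a small ripple in the potential is classical in the linear theory of Landau damping; see \cite{MV_2011}. Treating the high frequencies of a coefficient as a linear perturbation is the idea of paralinearisation \cite{B_1981}. Finally, our estimates use a complex version of the Girsanov shifts of trajectories from \cite{GW_2012,W_2014}.

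Section~\ref{sec:sys} specifies the system, and Section~\ref{sec:corr} defines corrugated potentials. Section~\ref{sec:shift} obtains the estimates which lead, in Section~\ref{sec:high}, to an identity between the high and low frequencies of the state distribution. Section~\ref{sec:snap} iterates this identity to recover the distribution. Sections~\ref{sec:chi} and~\ref{sec:back} apply the result to the $\chi^2$-divergence, and Section~\ref{sec:conc} discusses its limitations. Two auxiliary arguments are given in the appendices.

\section{Stochastic Hamiltonian Dynamics and Revealing Potentials}
\label{sec:sys}

The position space is $S:=\mR^{n-d}\x\mT^d$, where $0\<d\<n$ and $\mT:=\mR/(2\pi\mZ)$. Its dual group is $\widehat S:=\mR^{n-d}\x\mZ^d$. We regard functions on $S$ as functions on $\mR^n$ and lift trajectories to $\mR^n$ when convenient. Let $\mP_n$ be the set of real symmetric positive definite matrices of order $n$, and write $\|x\|_A^2:=x^\rT Ax$ for $A\in\mP_n$. Let $\cV$ be the class of functions in $C^\infty(S,\mR)$ whose derivatives of each order $\>2$ are bounded.

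For a potential $V\in\cV$ and constant mass, damping and diffusion matrices $M,F,G\in\mP_n$, the state $X_t:=(Q_t,P_t)\in S\x\mR^n$ evolves as
\begin{equation}
\label{sys}
 \dot Q_t=M^{-1}P_t,\qquad
 \rd P_t=-(\nabla V(Q_t)+F\dot Q_t)\rd t+\sqrt G\,\rd W_t,
\end{equation}
where $W$ is a standard Wiener process in $\mR^n$ independent of $X_0$. The drift is Lipschitz, so there is a unique strong solution for any initial distribution. The distribution of $X_t$ is encoded by the position-velocity characteristic function
\begin{equation}
\label{Phi}
 \Phi_t(k,\zeta):=\bE\exp(-ik^\rT Q_t-i\zeta^\rT\dot Q_t),
 \qquad k\in\widehat S,\ \zeta\in\mR^n.
\end{equation}
A position snapshot provides only $\Phi_t(\cdot,0)$.

\begin{defn}
\label{def:rev}
A potential $V\in\cV$ is \emph{revealing} if the following holds for all $M,F,G\in\mP_n$, all $t>0$ and all nonempty open sets $O\subset S$. Whenever two initial distributions with finite first moments produce distributions of $Q_t$ which agree on $O$, they produce the same distribution of $X_t$.
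\end{defn}

Quadratic and constant potentials are not revealing. For these, (\ref{sys}) is linear with an invertible deterministic flow. A suitable translation of $X_0$ therefore translates $X_t$ by $(0,p)$ with $p\ne0$ and leaves $Q_t$ unchanged.

\section{Corrugated Potentials}
\label{sec:corr}

For $\rho>0$, consider the tube $D_\rho:=\{z\in\mC^n:|\mathrm{Im}\,z|<\rho\}$, and put $D_0:=\mR^n$.

\begin{defn}
\label{def:corr}
A potential is \emph{corrugated} if it has the form
\begin{equation}
\label{V}
 V(q)=V_0(q)+\sum_{l\in\mZ^n\setminus\{0\}}v_l\,\re^{-\rho|l|}\re^{il^\rT q},
 \qquad v_{-l}=\overline{v_l},
\end{equation}
with the following properties. Here $\rho>0$, and $V_0:S\to\mR$ extends holomorphically, with a bounded Hessian, to $D_{\rho_0}$ for some $\rho_0>\rho$. There is an integer $r\>4$ such that
\begin{equation}
\label{C1}
 \sum_l|l|^r|v_l|<+\infty.
\end{equation}
For every unit vector $\omega\in\mR^n$, there is a sequence of vectors $k\in\mZ^n$ with $v_k\ne0$ along which $|k|\to+\infty$, $k/|k|\to\omega$ and
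\begin{equation}
\label{C2}
 \Lambda(k):=\frac1{|v_k|}\Big(|k|^{3-2r}+\sum_{l:\,0<|l-k|\<|k|/4}|l-k|^{2-r}|v_l|\Big)\to0.
\end{equation}
We call it a \emph{peak sequence} for $\omega$.
\end{defn}

Condition (\ref{C2}) requires that, in every direction, there are coefficients which are not too small and which dominate their neighbours. By a diagonal argument, it suffices to verify it for a dense set of directions. Corrugated potentials are real analytic and belong to $\cV$ by Cauchy's estimates.

\begin{lem}
\label{lem:ex}
Let $V_0$, $\rho$ be as in Definition~\ref{def:corr}, and let $\eps\in\mR\setminus\{0\}$.

(a) Suppose $k_j\in\mZ^n\setminus\{0\}$ satisfy $|k_{j+1}|\>2|k_j|$, and every unit vector is a subsequential limit of $k_j/|k_j|$ or of $-k_j/|k_j|$. Then the following potential is corrugated:
\begin{equation}
\label{lac}
 V_0(q)+\eps\sum_{j\>1}|k_j|^{-6}\re^{-\rho|k_j|}\cos(k_j^\rT q).
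\end{equation}

(b) Suppose $v_l=\eps|l|^{-\alpha}Z_l$, where $\alpha>2n+4$ and the $Z_l$ are standard complex Gaussian variables, independent apart from the relation $Z_{-l}=\overline{Z_l}$. Then (\ref{V}) is corrugated almost surely.
\end{lem}

\begin{proof}
In case (a), condition (\ref{C1}) holds with $r=5$. For $k=\pm k_j$, all other frequencies of the series are at a distance at least $|k|/2$ from $k$. Hence $\Lambda(k)=2/(|\eps||k|)\to0$. Part (b) is proved in Appendix~\ref{sec:gauss}.
\end{proof}

\section{Complex Shifts of Trajectories}
\label{sec:shift}

In this section, $r\>2$ is an integer, $L\>1$, $0\<\rho\<L$ and $1/L\<t\<L$. The potential $V\in\cV$ is assumed to be holomorphic on $D_\rho$ if $\rho>0$, and to satisfy
\begin{equation}
\label{VL}
 \max_{2\<|\alpha|\<r}\ \sup_{D_\rho}|\d^\alpha V|\<L.
\end{equation}
The letter $C$ denotes constants which depend only on $n,r,L,M,F,G$. In particular, they do not depend on the initial distribution.

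The response of the position at time $u$ to a momentum impulse at time $s\<u$ is the random matrix $J_{s,u}$ defined by
\begin{equation}
\label{J}
 M\ddot J_{s,u}+F\dot J_{s,u}+V''(Q_u)J_{s,u}=0,\qquad J_{s,s}=0,\quad\dot J_{s,s}=M^{-1},
\end{equation}
where the dots denote derivatives in $u$. For $0\<s<t$ and $k,l,\zeta\in\mR^n$, put
\begin{equation}
\label{Theta}
 \Theta:=\exp(il^\rT Q_s-ik^\rT Q_t-i\zeta^\rT\dot Q_t),
 \qquad
 \kappa:=k+\frac2t\zeta-\frac{s^2}{t^2}l.
\end{equation}

\begin{lem}
\label{lem:shift}
Under the above assumptions,
\begin{equation}
\label{decay}
 |\bE\Theta|+\frac{|\bE(J_{s,t}\Theta)|}{t-s}+|\bE(\dot J_{s,t}\Theta)|
 \<C(1+|\kappa|)^{2-r}\re^{-\rho|\kappa|}.
\end{equation}
\end{lem}

\begin{proof}
For $z\in D_\rho$ and $0\<u\<t$, let $y_u:=(u/t)^2z$ and
\begin{align}
\label{b}
 b_u&:=-G^{-1/2}\big(M\ddot y_u+F\dot y_u+\nabla V(Q_u+y_u)-\nabla V(Q_u)\big),\\
\label{cE}
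 \cE&:=\exp\Big(\int_0^tb_u^\rT\rd W_u-\frac12\int_0^tb_u^\rT b_u\rd u\Big).
\end{align}
By (\ref{VL}), $|b_u|\<C|z|$. Suppose first that $z$ is real. By Girsanov's theorem \cite{KS_1991}, $W-\int_0^\cdot b_u\rd u$ is a Wiener process under the probability measure with density $\cE$, and the distribution of $X_0$ is unchanged. Substitution of (\ref{b}) shows that $Q+y$ solves (\ref{sys}) driven by this Wiener process. It has the same initial state because $y_0=\dot y_0=0$. By uniqueness in law,
\begin{equation}
\label{Girs}
 \bE\Psi(Q)=\bE(\Psi(Q+y)\cE)
\end{equation}
for any bounded measurable functional $\Psi$ on $C^1([0,t],\mR^n)$.

Let $Y(Q)$ be any of the functionals $1$, $J_{s,t}/(t-s)$, $\dot J_{s,t}$. The shift by $y$ multiplies $\Theta$ by $\re^{-i\kappa^\rT z}$, so (\ref{Girs}) gives
\begin{equation}
\label{ident}
 \re^{i\kappa^\rT z}\,\bE(Y(Q)\Theta)=\bE(Y(Q+y)\Theta\cE).
\end{equation}

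Equation (\ref{J}) defines $Y(Q+y)$ for complex $z\in D_\rho$ as well. Differentiating it in $z$ and using (\ref{VL}) and Gronwall's lemma, we see that the $z$-derivatives of $Y(Q+y)$ of orders $0,\ldots,r-2$ are bounded by $C$. For the second functional, this uses $J_{s,t}=\int_s^t\dot J_{s,u}\rd u$. The same derivatives of $b$ are bounded by $C$ if $|z|\<L$. Stochastic integrals of bounded integrands have exponential moments of all orders, controlled by the bound on the integrand. Hence the right-hand side of (\ref{ident}) can be differentiated under the expectation, and its derivatives of orders $0,\ldots,r-2$ are bounded by $C$ for $z\in D_\rho$, $|z|\<L$.

If $\rho>0$, the same reasoning shows that this side is holomorphic on $D_\rho$, so (\ref{ident}) holds throughout $D_\rho$. For $\kappa\ne0$, differentiate (\ref{ident}) $j$ times in the direction $\kappa/|\kappa|$, where $j\in\{0,r-2\}$, and take $z=-i\rho_1\kappa/|\kappa|$. Here $0<\rho_1<\rho$, or $\rho_1=0$ if $\rho=0$. This yields
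$$
 |\kappa|^j\re^{\rho_1|\kappa|}|\bE(Y(Q)\Theta)|\<C.
$$
Letting $\rho_1\to\rho$ proves (\ref{decay}). The case $\kappa=0$ follows from the boundedness of $Y$.
\end{proof}

In particular, the choice $l=0$ gives
\begin{equation}
\label{Phidecay}
 |\Phi_t(k,\zeta)|\<C(1+|k+2\zeta/t|)^{2-r}\re^{-\rho|k+2\zeta/t|}.
\end{equation}
The next lemma linearises $\Phi_t$ with respect to the potential and keeps the exponential factor in the remainder.

\begin{lem}
\label{lem:lin}
Let $\rho>0$, and let $U(q)=\sum_{l\in\mZ^n}u_l\re^{il^\rT q}$ be a real function with $\sum_l|l|\re^{\rho|l|}|u_l|\<\mu$, where $0<\mu\<1/2$. Let $\Phi_t^\eps$ be the function (\ref{Phi}) for the potential $V+\eps U$ and a fixed initial distribution. Then
\begin{equation}
\label{lin}
 \Big|\Phi_t^1(k,\zeta)-\Phi_t^0(k,\zeta)-\sum_lu_lA_l\Big|\<C\mu^2\re^{-\rho|k+2\zeta/t|},
\end{equation}
where
\begin{equation}
\label{A}
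 A_l:=-\int_0^ta_l(s)\rd s,\qquad
 a_l(s):=\bE\big((k^\rT J_{s,t}+\zeta^\rT\dot J_{s,t})\,l\,\Theta\big)
\end{equation}
are computed for the unperturbed potential $V$.
\end{lem}

\begin{proof}
Add the term $-\eps G^{-1/2}\nabla U(Q_u+y_u)$ to (\ref{b}), and denote the resulting exponential (\ref{cE}) by $\cE^\eps$. For real $z$ and $\eps$, the process $Q+y$ solves (\ref{sys}) with the potential $V+\eps U$ under the measure with density $\cE^\eps$. Therefore, with $l=0$ in (\ref{Theta}),
$$
 \re^{i\kappa^\rT z}\Phi_t^\eps(k,\zeta)=\bE(\Theta\cE^\eps).
$$
As before, this extends to all $z\in D_\rho$. For fixed $z\in D_\rho$ with $|z|\<L$, the right-hand side is entire in $\eps$ and bounded by $C$ for $|\eps|\<1/\mu$. Its $j$th Taylor coefficient is thus at most $C\mu^j$ in modulus. Summing over $j\>2$ and choosing $z$ as in the proof of Lemma~\ref{lem:shift}, we obtain (\ref{lin}) with $\d_\eps\Phi_t^\eps|_{\eps=0}$ in place of the series.

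It remains to compute this derivative. Since the noise is additive, the solution $Q^\eps$ is pathwise differentiable in $\eps$. By Gronwall's lemma, $\d_\eps Q^\eps$ and $\d_\eps\dot Q^\eps$ are bounded on $[0,t]$ by a deterministic constant for $|\eps|\<1$. At $\eps=0$, variation of constants gives
$$
 \d_\eps Q_t^\eps=-\int_0^tJ_{s,t}\nabla U(Q_s)\rd s,\qquad
 \d_\eps\dot Q_t^\eps=-\int_0^t\dot J_{s,t}\nabla U(Q_s)\rd s.
$$
Differentiating (\ref{Phi}) and substituting $\nabla U(q)=i\sum_lu_l\,l\,\re^{il^\rT q}$ yields $\sum_lu_lA_l$.
\end{proof}

\section{High-Frequency Asymptotics of the Characteristic Function}
\label{sec:high}

Near a peak frequency of a corrugated potential, $\Phi_t$ contains a small integrated copy of its own low-frequency part.

\begin{thm}
\label{th:copy}
Suppose $V$ is corrugated. Fix $M,F,G\in\mP_n$, an initial distribution, $t>0$, $\nu\in\widehat S$ and a unit vector $\omega$. Then, along a peak sequence for $\omega$,
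\begin{equation}
\label{copy}
 \lim_k\frac{\re^{\rho|k|}}{v_k}\Phi_t(k+\nu,\sigma\omega)
 =-\|\omega\|_{M^{-1}}^2\int_\sigma^{+\infty}u\,\Phi_t(\nu,u\omega)\rd u,
 \qquad\sigma\>0.
\end{equation}
After finitely many terms of the sequence are discarded, the expression under the limit is bounded in modulus by $C\re^{-\rho\sigma/(2t)}$, with $C$ independent of $k$ and $\sigma$.
\end{thm}

\begin{proof}
Here, $C$ may depend on all the fixed data, but not on $k,l,s,\sigma$.

\emph{Step 1: splitting the potential.} Let
$$
 N:=|k|^{(2r-3)/(2r-2)},\qquad\mbox{so that}\qquad N^{2-2r}=|k|^{3-2r},\qquad |k|/N=|k|^{1/(2r-2)}.
$$
Write $V=V_N+U_N$, where $U_N$ is the part of the series (\ref{V}) with $|l|>N$. We take $k$ so large that $N<|k|$, $k^\rT\omega\>|k|/2$ and $1/N\<\min(\rho/16,(\rho_0-\rho)/2)$.

The potential $V_N$ satisfies (\ref{VL}) on the wider tube $D_{\rho+1/N}$ with $L$ independent of $N$. This follows from (\ref{C1}), the inequality $\re^{|l|/N}\<\re$ for $|l|\<N$, and Cauchy's estimates for $V_0''$. Also, $\sum_{|l|>N}|l||v_l|\<CN^{1-r}$, which is at most $1/2$ for large $k$. The vector $\kappa_0:=k+\nu+2\sigma\omega/t$ satisfies
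\begin{equation}
\label{kap0}
 |\kappa_0|\>k^\rT\kappa_0/|k|\>|k|-|\nu|+\sigma/t.
\end{equation}
Let $A_l$, $a_l$ be the quantities (\ref{A}) for the potential $V_N$ and the arguments $(k+\nu,\sigma\omega)$. Apply (\ref{Phidecay}) to $V_N$ on $D_{\rho+1/N}$, and Lemma~\ref{lem:lin} to $V_N$, $U_N$ on $D_\rho$. Together with (\ref{kap0}), this gives
\begin{align}
\nonumber
 \Big|\Phi_t(k+\nu,\sigma\omega)-\sum_{|l|>N}v_l\re^{-\rho|l|}A_l\Big|
 &\<C(\re^{-|\kappa_0|/N}+N^{2-2r})\re^{-\rho|\kappa_0|}\\
\label{step1}
 &\<C|k|^{3-2r}\re^{-\rho|k|-\rho\sigma/t}.
\end{align}

\emph{Step 2: bounding the linear response.} Put $\tau:=1-s^2/t^2$, so that $(t-s)/t\<\tau\<1$. The vector $\kappa$ in (\ref{Theta}) which corresponds to $a_l(s)$ is
\begin{equation}
\label{kaps}
 \kappa_s=\kappa_0-(1-\tau)l=(k-l)+(\nu+2\sigma\omega/t+\tau l).
\end{equation}
With the weight $w(x):=(1+|x|)^{2-r}\re^{-|x|/N}$, Lemma~\ref{lem:shift} on $D_{\rho+1/N}$ yields
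$$
 |a_l(s)|\<C|l|\big(|k|(t-s)+\sigma\big)w(\kappa_s)\re^{-\rho|\kappa_s|}.
$$
The first expression in (\ref{kaps}) implies that $|\kappa_s|+|l|\>|\kappa_0|+\tau|l|$. Furthermore,
$$
 w(x+x')\<w(x)(1+|x'|)^{r-2}\re^{|x'|/N}\<Cw(x)\re^{\rho|x'|/8},
$$
so the second expression gives $w(\kappa_s)\<Cw(k-l)\re^{\rho\sigma/(4t)+\rho\tau|l|/8}$. Combining these inequalities with (\ref{kap0}), we obtain
\begin{equation}
\label{al}
 \re^{\rho(|k|-|l|)}|a_l(s)|
 \<Cw(k-l)\,|l|\big(|k|(t-s)+\sigma\big)\re^{-\rho|l|(t-s)/(2t)}\re^{-3\rho\sigma/(4t)}.
\end{equation}
Integration over $s$ leads to
\begin{equation}
\label{Al}
 \re^{\rho(|k|-|l|)}|A_l|\<C\Big(1+\frac{|k|}{|l|}\Big)w(k-l)\re^{-\rho\sigma/(2t)}.
\end{equation}
The factor $(1+|k|/|l|)w(k-l)$ is at most $3|l-k|^{2-r}$ if $0<|l-k|\<|k|/4$. If $|l-k|>|k|/4$, it is at most $(1+|k|)\re^{-|k|/(4N)}\<C|k|^{3-2r}$. Since $\sum_l|v_l|<+\infty$, it follows from (\ref{step1}), (\ref{Al}) and the definition of $\Lambda$ that
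\begin{equation}
\label{step2}
 \Big|\frac{\re^{\rho|k|}}{v_k}\Phi_t(k+\nu,\sigma\omega)-A_k\Big|\<C\Lambda(k)\re^{-\rho\sigma/(2t)},
 \qquad |A_k|\<C\re^{-\rho\sigma/(2t)}.
\end{equation}
In view of (\ref{C2}), this proves the asserted bound and reduces (\ref{copy}) to finding the limit of $A_k$.

\emph{Step 3: the main term.} In the integral for $A_k$, substitute $s=t-u/|k|$ with $0<u\<t|k|$. By (\ref{al}), the new integrand $a_k(s)/|k|$ is dominated by $C(u+\sigma)\re^{-\rho u/(2t)}$, so it suffices to find its limit for fixed $u$.

Let $Q^N$ and $Q$ solve (\ref{sys}) for $V_N$ and $V$ with the same initial state and noise. By Gronwall's lemma, $Q^N\to Q$ in $C^1([0,t],\mR^n)$ almost surely. Since $\dot Q$ is continuous, $k^\rT(Q_t^N-Q_s^N)\to u\omega^\rT\dot Q_t$, and hence
\begin{align*}
 \Theta&=\exp\big(-ik^\rT(Q_t^N-Q_s^N)-i\nu^\rT Q_t^N-i\sigma\omega^\rT\dot Q_t^N\big)\\
 &\to\exp\big(-i\nu^\rT Q_t-i(u+\sigma)\omega^\rT\dot Q_t\big).
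\end{align*}
The Hessians $V_N''$ are uniformly bounded, so (\ref{J}) gives $|k|J_{s,t}\to uM^{-1}$ and $\dot J_{s,t}\to M^{-1}$ uniformly over the trajectories. By dominated convergence,
$$
 A_k\to-\|\omega\|_{M^{-1}}^2\int_0^{+\infty}(u+\sigma)\Phi_t(\nu,(u+\sigma)\omega)\rd u,
$$
which is the right-hand side of (\ref{copy}).
\end{proof}

The limit does not involve $F$ or $G$, because the response to a ripple of frequency $k$ forms over a time of order $1/|k|$. This is why the results below hold for every damping.

\section{Recovery from a Single Position Snapshot}
\label{sec:snap}

At $\sigma=0$, the left-hand side of (\ref{copy}) depends only on the position distribution, while the right-hand side involves the velocity. To iterate this relation, define $m_0(\nu,\omega):=\Phi_t(\nu,0)$ and
\begin{equation}
\label{mj}
 m_j(\nu,\omega):=\int_0^{+\infty}\sigma^{2j-1}\Phi_t(\nu,\sigma\omega)\rd\sigma,\qquad j\>1.
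\end{equation}
A corrugated potential satisfies (\ref{VL}) on $D_\rho$, so these integrals converge by (\ref{Phidecay}).

\begin{thm}
\label{th:snap}
Suppose $V$ is corrugated, and let $M,F,G\in\mP_n$ and $t>0$. For any initial distribution, any $\nu\in\widehat S$ and any unit vector $\omega$,
\begin{equation}
\label{rec}
 m_{j+1}(\nu,\omega)=-\frac{\max(1,2j)}{\|\omega\|_{M^{-1}}^2}\,
 \lim_k\frac{\re^{\rho|k|}}{v_k}m_j(k+\nu,\omega),\qquad j\>0,
\end{equation}
along a peak sequence for $\omega$. If two initial distributions produce distributions of $Q_t$ which agree on a nonempty open set, then they produce the same distribution of $X_t$. In particular, $V$ is revealing.
\end{thm}

\begin{proof}
For $j=0$, the relation (\ref{rec}) is (\ref{copy}) at $\sigma=0$. For $j\>1$, multiply (\ref{copy}) by $\sigma^{2j-1}$ and integrate over $\sigma\>0$. The bound in Theorem~\ref{th:copy} allows the limit to be interchanged with the integral, and Fubini's theorem gives
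$$
 \int_0^{+\infty}\sigma^{2j-1}\int_\sigma^{+\infty}u\,\Phi_t(\nu,u\omega)\rd u\,\rd\sigma=\frac{m_{j+1}(\nu,\omega)}{2j}.
$$
This proves (\ref{rec}).

By (\ref{Phidecay}) with $\zeta=0$ and Fourier inversion, $Q_t$ has a real analytic density. Since $S$ is connected, the restriction of this density to a nonempty open set determines it everywhere, and so determines $m_0$. By (\ref{rec}) and induction, it determines every function $m_j$.

Again by (\ref{Phidecay}), $\Phi_t(\nu,\sigma\omega)=O(\re^{-2\rho\sigma/t})$ as $\sigma\to+\infty$. Hence its sine transform is holomorphic in the strip $|\mathrm{Im}\,x|<2\rho/t$, and near $x=0$,
$$
 \int_0^{+\infty}\sin(x\sigma)\Phi_t(\nu,\sigma\omega)\rd\sigma
 =\sum_{j\>1}\frac{(-1)^{j-1}x^{2j-1}}{(2j-1)!}m_j(\nu,\omega).
$$
The sine transform is therefore determined for all real $x$. By its injectivity, so is the continuous function $\Phi_t(\nu,\sigma\omega)$ of $\sigma\>0$. As $\nu$ and $\omega$ are arbitrary, $\Phi_t$ is determined.
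\end{proof}

Let $C_b^\infty(S)$ be the Fr\'echet space of smooth real functions which are bounded together with each of their derivatives.

\begin{thm}
\label{th:generic}
For any $V_1\in\cV$, the revealing potentials form a dense $G_\delta$ subset of the affine space $V_1+C_b^\infty(S)$.
\end{thm}

\begin{proof}
Given $V$ in this space and $\vartheta>0$, let $V_0:=\re^{\vartheta\Delta}V$ be its convolution with the heat kernel. This function is entire, and its Hessian $\re^{\vartheta\Delta}V''$ is bounded on every tube. Moreover, $V_0-V=\int_0^\vartheta\re^{u\Delta}\Delta V\rd u\to0$ in $C_b^\infty(S)$ as $\vartheta\to0$. Hence $V$ is a limit of potentials (\ref{lac}) with $\vartheta,\eps\to0$, and these are revealing by Theorem~\ref{th:snap}.

Now let $(O_i)$ be a countable base of nonempty open sets in $S$. For $j\>1$, let $\cN_{ij}$ be the set of potentials for which the following data exist: a time $t\in[1/j,j]$, matrices $M,F,G\in\mP_n$ with spectra in $[1/j,j]$, two initial distributions with first absolute moments at most $j$, and a point $(k,\zeta)\in\widehat S\x\mR^n$ of norm at most $j$, such that the two distributions of $Q_t$ agree on $O_i$ and the two values of $\Phi_t(k,\zeta)$ differ by at least $1/j$. The union of the $\cN_{ij}$ is exactly the set of nonrevealing potentials, so it remains to show that each $\cN_{ij}$ is closed.

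Take a convergent sequence in $\cN_{ij}$. Along a subsequence, all the associated data converge to admissible limits, the initial distributions doing so weakly by Prokhorov's theorem. By Skorokhod's representation and Gronwall's lemma, both distributions of $X_t$ converge weakly to those for the limiting data. Testing against $C_c(O_i)$ and the exponentials in (\ref{Phi}) shows that both defining properties pass to the limit.
\end{proof}

\section{Position Component of the $\chi^2$-Divergence}
\label{sec:chi}

From now on, we assume the Einstein relation at a temperature $\cT>0$ and a confinement condition, which is automatic on a torus:
\begin{equation}
\label{Ein}
 G=2\cT F,\qquad\int_S(1+|q|^2)\re^{-V(q)/\cT}\rd q<+\infty.
\end{equation}
The system then has the invariant probability density $f_*(q,p)=g_*(q)h_*(p)$. Here, $g_*$ is proportional to $\re^{-V/\cT}$, and $h_*$ is the centred Gaussian density with covariance matrix $\cT M$. If $f_t$ and $g_t$ are the densities of $X_t$ and $Q_t$, the $\chi^2$-divergence and its components from \cite{V_2026} are
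$$
 K(t):=\int\frac{(f_t-f_*)^2}{f_*}\rd q\,\rd p,\qquad
 K_1(t):=\int\frac{(g_t-g_*)^2}{g_*}\rd q,\qquad K_2:=K-K_1.
$$

Let $\cH$ be the real Hilbert space $L^2(f_*)$, with inner product $\bra\cdot,\cdot\ket$ and norm $\|\cdot\|$, and let $\cH_0$ be its subspace of functions with zero mean. Let $\Pi$ be the orthogonal projection onto functions of $q$, and let $\cR\varphi(q,p):=\varphi(q,-p)$. The dynamics (\ref{sys}) carry a signed density $\varphi f_*$ to $(\cP_t\varphi)f_*$. The operators $\cP_t$ form a strongly continuous semigroup of Markov contractions on $\cH$ which preserves $\cH_0$. We will use the standard detailed balance relation up to momentum reversal \cite[Section~2.2]{LRS_2010}:
\begin{equation}
\label{db}
 \cP_t^*=\cR\cP_t\cR.
\end{equation}
For $f_0=(1+\varphi)f_*$ with $\varphi\in\cH_0$,
\begin{equation}
\label{KK1}
 K(t)=\|\cP_t\varphi\|^2,\qquad K_1(t)=\|\Pi\cP_t\varphi\|^2.
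\end{equation}

By a \emph{local quench} in an open set $O\subset S$ we mean an initial density
\begin{equation}
\label{quench}
 f_0=(1+\eps\psi^\circ)f_*,\qquad\psi^\circ:=\psi-\bra\psi,1\ket,\qquad\psi\in C_c^\infty(O),
\end{equation}
where the amplitude $\eps>0$ satisfies $\eps\sup|\psi^\circ|<1$. This is the equilibrium density for a smooth potential which differs from $V$ only inside $O$. Its momenta are Maxwellian and independent of the positions, so $K_2(0)=0$.

\begin{thm}
\label{th:shadow}
Suppose $V$ is revealing and (\ref{Ein}) holds.

(a) If $K(0)<+\infty$ and $K_1(t)=0$ at some $t>0$, then $K(t)=0$.

(b) For any $\varphi\in\cH_0$, any $a,\delta>0$ and any nonempty open set $O\subset S$, there is $\psi\in C_c^\infty(O)$ such that
\begin{equation}
\label{shadow}
 \sup_{t\>a}\|\cP_t\psi^\circ-\cP_t\varphi\|<\delta.
\end{equation}
\end{thm}

\begin{proof}
By (\ref{Ein}) and the Cauchy-Schwarz inequality, $|\eta|f_*$ has a finite first moment for any $\eta\in\cH$. Part (a) thus follows from Definition~\ref{def:rev} applied to $f_0$ and $f_*$.

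For part (b), let $\eta\in\cH_0$ be orthogonal to $\cP_a\psi^\circ$ for all $\psi\in C_c^\infty(O)$. Since $\cP_a1=1$ and $\cR\psi=\psi$, the relation (\ref{db}) gives
$$
 0=\bra\eta,\cP_a\psi\ket=\bra\cP_a\cR\eta,\psi\ket,\qquad\psi\in C_c^\infty(O).
$$
The signed density $(\cR\eta)f_*$ has zero mass, so it is a multiple of the difference of two probability densities with finite first moments. By the last display, its position marginal at time $a$ vanishes on $O$. As $V$ is revealing, $\cP_a\cR\eta=0$. Hence $\cP_a^*\eta=0$, and $\eta$ is orthogonal to $\cP_a\varphi$.

It follows that $\cP_a\varphi$ lies in the closure of the subspace $\{\cP_a\psi^\circ:\psi\in C_c^\infty(O)\}$ of $\cH_0$. This gives the approximation at $t=a$, and the contraction property extends it to all $t\>a$.
\end{proof}

\section{Entropy Backflow}
\label{sec:back}

We first recall why linear systems suggest monotonicity after a Maxwellian start $f_0=g_0h_*$. For a constant potential on $\mT^n$, the density $g_t$ is the convolution of $g_0$ with a centred Gaussian distribution whose covariance matrix increases in time. Hence $K_1$ is nonincreasing. For a harmonic oscillator on the line, Mehler's formula gives $K_1(t)=\sum_{j\>1}\alpha_j^2\varrho(t)^{2j}$, where $\alpha_j$ are the Hermite coefficients of $g_0/g_*$ and $\varrho$ is the stationary autocorrelation of the position. If $F^2\>4MV''$, then $\varrho$ is positive and decreasing, so $K_1$ is again nonincreasing.

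Both potentials become revealing after an arbitrarily small perturbation (\ref{lac}). The next two theorems show that this destroys the monotonicity.

\begin{thm}
\label{th:rebound}
Suppose $V$ is revealing, $M,F\in\mP_n$ are arbitrary and (\ref{Ein}) holds. For any $A,b>0$ and any nonempty open set $O\subset S$, there are a local quench in $O$ and times $0<s<t<b$ such that
$$
 K_1(t)>AK_1(s).
$$
\end{thm}

\begin{proof}
Take a nonconstant $\xi\in C_c^\infty(S)$ and put $\varphi:=p^\rT M^{-1}\nabla\xi(q)$. Then $\varphi\ne0$, $\Pi\varphi=0$ and $\frac{\rd}{\rd t}\xi(Q_t)=\varphi(X_t)$. With $\bE_*$ the expectation for the stationary process,
$$
 \bra\xi,\cP_t\varphi\ket=\bE_*(\varphi(X_0)\xi(Q_t))
 =\int_0^t\bra\varphi,\cP_u\varphi\ket\rd u=t\|\varphi\|^2+o(t),\qquad t\to0.
$$
We can therefore fix $t\in(0,b)$ with $\Pi\cP_t\varphi\ne0$. Since $\Pi\cP_s\varphi\to0$ as $s\to0$, there is $s\in(0,t)$ with $\|\Pi\cP_t\varphi\|^2>A\|\Pi\cP_s\varphi\|^2$. By (\ref{shadow}) with $a=s$ and small $\delta$, the same inequality holds for some $\psi^\circ$ in place of $\varphi$. The claim follows from (\ref{KK1}) and (\ref{quench}).
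\end{proof}

On a torus, the times and sizes of the rebounds can be prescribed. The following lemma, proved in Appendix~\ref{sec:beam}, achieves this with initial perturbations which are far from Maxwellian.

\begin{lem}
\label{lem:beam}
Let $S=\mT^n$, $V\in C^\infty(S,\mR)$ and $G=2\cT F$. For any $0<a<b$, any continuous function $c:[a,b]\to[0,+\infty)$ and any $\delta>0$, there is $\varphi\in\cH_0$ such that
$$
 \max_{a\<t\<b}\big|\,\|\Pi\cP_t\varphi\|^2-c(t)\big|<\delta.
$$
\end{lem}

\begin{thm}
\label{th:profile}
Let $V$ be a revealing potential on $S=\mT^n$, let $M,F\in\mP_n$ and $\cT>0$ be arbitrary, and let $G=2\cT F$. For any $0<a<b$, any continuous function $c:[a,b]\to[0,+\infty)$, any $\delta>0$ and any nonempty open set $O\subset S$, there is $\psi\in C_c^\infty(O)$ such that the local quench (\ref{quench}) of any admissible amplitude $\eps$ satisfies
\begin{equation}
\label{profile}
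 \max_{a\<t\<b}|\eps^{-2}K_1(t)-c(t)|<\delta.
\end{equation}
\end{thm}

\begin{proof}
Take $\varphi$ from Lemma~\ref{lem:beam} with accuracy $\delta/2$. Then take $\psi$ from Theorem~\ref{th:shadow}(b) with an accuracy $\delta_1$ such that $\delta_1(2\|\varphi\|+\delta_1)<\delta/2$. For $t\>a$, the quantity $\eps^{-2}K_1(t)=\|\Pi\cP_t\psi^\circ\|^2$ differs from $\|\Pi\cP_t\varphi\|^2$ by less than $\delta/2$, which gives (\ref{profile}).
\end{proof}

The restriction $a>0$ is necessary, since $K_1(t)\<K(t)\<K(0)=K_1(0)$ after a Maxwellian start. Also, $|g_t/g_*-1|\<\eps\sup|\psi^\circ|$ for the quench (\ref{quench}). The Kullback-Leibler position entropy of \cite{V_2023} therefore equals $\frac12K_1(t)(1+O(\eps))$ uniformly in $t$. Thus Theorems~\ref{th:rebound} and~\ref{th:profile} also hold with twice this entropy in place of $K_1$, provided $\eps$ is small enough.

\section{Conclusion}
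\label{sec:conc}

For corrugated and for generic smooth potentials, one position snapshot determines the current state distribution, with finite first moments assumed in the generic case. Under the equilibrium assumptions (\ref{Ein}), the position component of a finite $\chi^2$-divergence then has no zeros at positive times before equilibrium. The dual form of the same property shows that no damping makes this component monotonic for all Maxwellian starts, and that on a torus it can approximate any profile up to scale.

These results are qualitative. The recovery formula (\ref{rec}) divides by exponentially small coefficients, and we prove no stability estimate. Likewise, we have no bound on $\psi$ in Theorem~\ref{th:profile}, so the prescribed profile may lie far below $K_1(0)$. Position-dependent mass and diffusion matrices, which are allowed in \cite{V_2026}, are not covered by our shift argument. We also do not know whether a nonconstant trigonometric polynomial, such as the pendulum potential, can be revealing.

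\appendix
\section{Gaussian random potentials}
\label{sec:gauss}

We prove Lemma~\ref{lem:ex}(b). Let $r$ be the largest integer less than $\alpha-n$. Then $r\>n+4$ and $\alpha\<r+n+1\<2r-3$. The series (\ref{C1}) has a finite mean because $\alpha-r>n$, so it converges almost surely. Since $|l|\>3|k|/4$ in the sum (\ref{C2}), there is a deterministic constant $C$ such that
$$
 \Lambda(k)\<C\,\frac{1+\Sigma_k}{|Z_k|},\qquad
 \Sigma_k:=\sum_{l:\,0<|l-k|\<|k|/4}|l-k|^{2-r}|Z_l|.
$$
As $r-2>n$, the means $\bE\Sigma_k$ are bounded by a constant $C_1>0$, and $\Sigma_k\<2C_1$ with probability at least $1/2$. The variable $|Z_k|$ is independent of $\Sigma_k$ and has a fixed distribution with unbounded support. Hence, for each $\delta>0$, the probability that $\Lambda(k)<\delta$ is bounded below by a positive number independent of $k$.

Given a unit vector $\omega$, choose a deterministic sequence $k_j$ with $k_j/|k_j|\to\omega$ and $|k_{j+1}|\>2|k_j|$. The variables $\Lambda(k_j)$ involve coefficients from the disjoint symmetric shells $\frac34|k_j|\<|l|\<\frac54|k_j|$, so they are independent. By the second Borel-Cantelli lemma, $\liminf_j\Lambda(k_j)=0$ almost surely. Applying this to a countable dense set of directions completes the proof.

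\section{Fast beams on a torus}
\label{sec:beam}

We prove Lemma~\ref{lem:beam} by using particles so fast that the force averages out. Define
$$
 B_t:=\int_0^tM^{-1/2}\exp(-uM^{-1/2}FM^{-1/2})M^{-1/2}\rd u.
$$
This matrix is symmetric, with $\dot B_t\in\mP_n$ and $\dot B_0=M^{-1}$. By (\ref{sys}),
\begin{equation}
\label{free}
 Q_t=Q_0+B_tP_0+\int_0^tB_{t-s}\sqrt G\,\rd W_s-I_t,\qquad
 I_t:=\int_0^tB_{t-s}\nabla V(Q_s)\rd s.
\end{equation}
Fix $\omega\in\mR^n$ with rationally independent entries, and let $X_0=(q,p+\lambda M\omega)$. We claim that, for every $(q,p)$, almost surely
\begin{equation}
\label{aver}
 \max_{0\<t\<b}|I_t|\to0,\qquad\lambda\to+\infty.
\end{equation}

Indeed, write $Q_s=\lambda B_sM\omega+\widetilde Q_s$. Since $\nabla V$ is bounded, the Lipschitz constant of $\widetilde Q$ on $[0,b]$ has an almost surely finite bound independent of $\lambda$. For $l\in\mZ^n\setminus\{0\}$, the phase $s\mapsto l^\rT B_sM\omega$ is analytic, with derivative $l^\rT\omega\ne0$ at $s=0$. It thus has finitely many stationary points in $[0,b]$, and $\int_0^t\exp(i\lambda l^\rT B_sM\omega)\rd s\to0$ uniformly in $t\<b$. Integration by parts against the Lipschitz factor $B_{t-s}\exp(il^\rT\widetilde Q_s)$ shows that $\int_0^tB_{t-s}\re^{il^\rT Q_s}\rd s\to0$ uniformly as well. The Fourier series of $\nabla V$ converges absolutely and has no constant term, so (\ref{aver}) follows.

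For $k\in\mZ^n\setminus\{0\}$ and $\phi\in C_c^\infty(\mR^n,\mC)$, consider the complex initial density
\begin{equation}
\label{beam}
 (2\pi)^{-n}\re^{ik^\rT q}\phi(p-\lambda M\omega).
\end{equation}
If $I_t$ is omitted from (\ref{free}), its position marginal at time $t$ is $(2\pi)^{-n}\gamma_t\re^{ik^\rT q}$, where
$$
 \gamma_t:=\re^{-i\lambda k^\rT B_tM\omega}\,\theta_t\,\widehat\phi(B_tk),\qquad
 \theta_t:=\exp\Big(-\frac12\int_0^t\|B_uk\|_G^2\rd u\Big),
$$
and $\widehat\phi(x):=\int\re^{-ix^\rT p}\phi(p)\rd p$. By (\ref{aver}) and dominated convergence, restoring $I_t$ changes each Fourier coefficient of the marginal by $o(1)$ as $\lambda\to+\infty$, uniformly in $t\in[a,b]$. By (\ref{Phidecay}) with $\rho=0$ and $r=n+3$, the $l$th coefficient is at most $C\|\phi\|_{L^1}(1+|l|)^{-n-1}$ in modulus, uniformly in $\lambda$ and $t\in[a,b]$. Hence the true marginal is $(2\pi)^{-n}\gamma_t\re^{ik^\rT q}+o(1)$ uniformly on $[a,b]\x\mT^n$.

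Let $\varphi f_*$ be the real part of (\ref{beam}). The function $\varphi$ is smooth with compact support, and it has zero mean since $k\ne0$, so $\varphi\in\cH_0$. With $e_l:=\frac12(2\pi)^{-2n}\int_S\re^{il^\rT q}g_*(q)^{-1}\rd q$, we obtain, uniformly on $[a,b]$,
\begin{equation}
\label{beamK}
 \|\Pi\cP_t\varphi\|^2=e_0|\gamma_t|^2+\mathrm{Re}(e_{2k}\gamma_t^2)+o(1).
\end{equation}

It remains to choose the parameters, and we may assume that $\delta<1$. First, by the Riemann-Lebesgue lemma, choose $k$ with $(1+\max c)|e_{2k}|/e_0<\delta/3$. The curve $t\mapsto B_tk$ is injective because $k^\rT B_tk$ is strictly increasing. The functions $\widehat\phi$ form an algebra which is closed under conjugation, separates points and has no common zero. By the Stone-Weierstrass theorem, $\widehat\phi(B_tk)$ can approximate $\sqrt{c(t)/e_0}/\theta_t$ uniformly on $[a,b]$. We can thus choose $\phi$ so that $|e_0|\gamma_t|^2-c(t)|<\delta/3$ on $[a,b]$, a condition which does not involve $\lambda$. The second term in (\ref{beamK}) is then less than $\delta/3$ in modulus, and so is the third for large $\lambda$. This proves the lemma.

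\end{document}
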